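# Sharp Generalization Bounds for Graph Polynomial Convolution Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the graph enters the generalization error of graph polynomial convolution networks and their hybrid and adaptive variants. The known bound on their transductive Rademacher complexity contains a sum over all eigenvalues of the normalized adjacency matrix, and it diverges on large graphs of bounded degree. We replace this sum by the value of a semidefinite program and prove a lower bound with the same program on every graph. For ReLU and clipped ReLU models with sufficiently many bounded features, the two bounds agree up to constants when the training and test sets have comparable sizes. On vertex-transitive graphs the program is the scaled Euclidean norm of the leading eigenvalues of the filter. On general graphs it is not determined by the spectrum. With few labels, the Rademacher complexity can overestimate the attainable error by an unbounded factor. We show that the program still governs the minimax excess test error of learners that output a model in the class.

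## 1 Introduction

Many graph neural networks for node classification first transform the features of each node by a multilayer perceptron (MLP) and then propagate the result by a polynomial of the normalized adjacency matrix. GPRGNN (Chien et al., 2021) is a well-known example. Wimalawarne and Suzuki (2022) introduced the graph polynomial convolution network (GPCN), in which powers of a shared weight matrix accompany the powers of the adjacency matrix. Their hybrid model GPCN-LINK also learns directly from the adjacency matrix.

Their main theorem bounds the transductive Rademacher complexity of these models. A convolution of order $k$ is charged $\sum_j|\lambda_j|^k$, summed over all $N$ eigenvalues. On graphs of bounded degree this sum is proportional to $N$, so the bound grows with the amount of data. The sum can be removed altogether (Theorem 1), but the resulting bound no longer distinguishes between graphs. The harder question is what the correct dependence on a given graph is. To our knowledge, earlier bounds for graph networks do not answer it (Section 5).

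| | Wimalawarne and Suzuki (2022) | This paper |
|---|---|---|
| Factor on the feature norm at order $k\ge1$, MLP depth $T$ | $2^T\sum_j\lvert\lambda_j\rvert^k$, plus an additive term | $\sqrt T$ |
| Eigenvalues needed for a balanced split | all $N$, in $\ell_1$ | the leading $r$, in $\ell_2$ |
| Bounded degree, balanced split, fixed model | $O(N^{1/2})$ | $O(N^{-1/2})$ |
| Lower bound | none | on every graph, matching for balanced splits |

*Table 1: Comparison of the bounds. The number $r$, defined in (4), does not depend on the graph.*

In this paper, we attach a semidefinite program to each order of convolution. Its dual gives an upper bound on the Rademacher complexity. Its primal gives node features and labels on which learning is hard, for the given graph. We then show that a learner attains the value of the program at every label rate, including rates at which the Rademacher complexity does not tend to zero.

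## 2 Review

We first fix notation. The graph is undirected, with nodes $1,\dots,N$ and adjacency matrix $A$. Let $\hat D$ be the degree matrix of $A+I$ and let $\tilde A=\hat D^{-1/2}(A+I)\hat D^{-1/2}$. Its eigenvalues are ordered by modulus, $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$, and $0^0=1$. The feature matrix is $X\in[-b,b]^{N\times q}$ with $b>0$.

For a vector $\nu$, $D_\nu$ is the diagonal matrix with diagonal $\nu$. For a set $S$ we put $D_S=D_{\mathbf 1_S}$. The entrywise product is $\circ$, and $t_+=\max(t,0)$. The letters $c,C$ denote positive universal constants.

### 2.1 Graph Polynomial Convolution Models

Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$ and $|\sigma|\le R$, where $0<R\le\infty$. An MLP of depth $T\ge1$ and width $h$ computes $X_0=X$ and $X_{l+1}=\sigma(X_lW_l)$ for $0\le l<T$. The vector of scores is

$$f=\Big(\mu\sum_{k=0}^L\theta_k\tilde A^kX_TW_T^k+(1-\mu)\tilde AW_A\Big)W_{T+1}\in\mathbb R^N. \tag{1}$$

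Here $W_T\in\mathbb R^{h\times h}$, $W_A\in\mathbb R^{N\times h}$, $W_{T+1}\in\mathbb R^{h\times1}$ and $\mu\in[0,1]$. The class $\mathcal F$ consists of all vectors (1) for which every column of $W_l$ has $\ell_1$ norm at most $B^{(l)}>0$ and every column of $W_A$ has $\ell_1$ norm at most $B^{(A)}$. As in the proof of Wimalawarne and Suzuki (2022), we work with the scores before the output nonlinearity.

The coefficients $\theta_k$ are arbitrary, which covers their adaptive models, and $\mu=1$ removes the LINK component. Their residual recursion gives $\theta_k=\binom Lk\gamma^k$. Their displayed polynomial has $\theta_k=L\gamma^k$ for $0<k<L$. Both choices are covered. We abbreviate

$$B=\prod_{l=0}^{T-1}B^{(l)},\qquad a_k=\mu B^{(T+1)}|\theta_k|\,(B^{(T)})^k,\qquad a_A=(1-\mu)B^{(T+1)}B^{(A)}.$$

### 2.2 Transductive Rademacher Complexity

The training set $S$ is a uniformly random set of $M\ge1$ nodes. The other $U=N-M$ nodes form the test set. Put $Q=1/M+1/U$ and $p_0=MU/N^2$, so that $NQp_0=1$. Let $\epsilon_1,\dots,\epsilon_N$ be independent, equal to each of $\pm1$ with probability $p_0$ and to $0$ otherwise. The transductive Rademacher complexity of $\mathcal V\subset\mathbb R^N$ is

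$$\mathcal R(\mathcal V)=Q\,\mathbb E\sup_{v\in\mathcal V}\langle\epsilon,v\rangle . \tag{2}$$

It controls the gap between test and training error (El-Yaniv and Pechyony, 2009). Since $\mathcal F=-\mathcal F$, inserting an absolute value in (2) does not change $\mathcal R(\mathcal F)$.

We assume $M\le U$, so that $Q\le 2/M$, and call $\tau=M/N\le 1/2$ the label rate. For statements about $\mathcal R$ this loses nothing, because (2) is symmetric in $M$ and $U$.

In this notation, Theorem 1 of Wimalawarne and Suzuki (2022) bounds $\mathcal R(\mathcal F)$ by a constant times

$$\frac{2^TB\|X\|_F}{\sqrt{NM}}\Big(a_0+\sum_{k\ge1}a_k\sum_j|\lambda_j|^k\Big)+\frac{R\sqrt N}{M}\sum_{k\ge1}a_k\sum_j|\lambda_j|^k+\frac{a_A}{\sqrt{NM}}\sum_j|\lambda_j| . \tag{3}$$

Their Theorem 2 is the analogue for adaptive coefficients.

## 3 Proposed Complexity Measure

### 3.1 Capacity of the Feature Layers

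The MLP enters through its output range $R_*$ and a capacity $r$. Define

$$R'=R\min_{0\le l<T}\prod_{j=l+1}^{T-1}B^{(j)},\quad R_*=\min(Bb,R'),\quad \kappa=\frac{Bb}{R_*},\quad r=\big\lceil2\kappa^2\log(2^{T+1}q)\big\rceil. \tag{4}$$

The ratio $\kappa\ge1$ measures how strongly the activation can saturate. For ReLU we have $\kappa=1$, and $r$ is of order $T+\log q$.

### 3.2 Complexity of a Graph Convolution

For a positive integer $\rho$, let

$$\mathcal K_\rho=\big\{\Sigma\in\mathbb R^{N\times N}:\ 0\preceq\Sigma\preceq I/\tau,\ \ \operatorname{tr}\Sigma\le\rho/\tau,\ \ \Sigma_{ii}\le1\text{ for all }i\big\},$$

and define

$$\Phi_k(\Sigma)=\frac1N\sum_{i=1}^N\sqrt{(\tilde A^k\Sigma\tilde A^k)_{ii}},\qquad \Lambda_k(\rho)=\max_{\Sigma\in\mathcal K_\rho}\Phi_k(\Sigma). \tag{5}$$

This is a semidefinite program in the graph, $M$ and $\rho$. In the lower bounds, $\Sigma$ is proportional to the covariance of a random vector of label biases. The diagonal constraint reflects that labels are bounded. The operator constraint keeps the biases hard to detect from $M$ labels. The trace constraint lets an MLP of capacity $\rho$ follow them.

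**Proposition 1.** *For every graph,*

$$\Lambda_k(\rho)\le\Big(\frac1M\sum_{j\le\min(\rho,M)}\lambda_j^{2k}\Big)^{1/2}.$$

*On a vertex-transitive graph equality holds, and one matrix $\Sigma$ is optimal for all $k$.*

The complexities of the two components of (1) will be

$$\Gamma=R_*\sum_{k=0}^La_k\Lambda_k(r),\qquad \mathcal R_A=a_AQ\,\mathbb E\|\tilde A\epsilon\|_\infty .$$

## 4 Theoretical Analysis

We state upper and lower bounds on the Rademacher complexity and then turn to the test error. The proofs are in Appendix A.

**Theorem 1.** *For every graph, activation, width and feature matrix as in Section 2,*

$$\mathcal R(\mathcal F)\le\mathcal R_A+6\sum_{k=0}^La_k\min\left\{\frac{R_*\Lambda_k(r)}{\tau},\ \ R_*\sqrt{\frac{\min\big(r,\sum_j\lambda_j^{2k}\big)}{M}},\ \ \frac{\sqrt T\,B\|X\|_F}{\sqrt{NM}}\right\}.$$

*Moreover,*

$$\mathcal R_A\le2a_A\min\left\{\frac{\sqrt{2\log(2N)}}M,\ \sqrt{\frac{\sum_j\lambda_j^2}{NM}}\right\}.$$

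The lower bounds concern ReLU and clipped ReLU. They use the following conditions.

* **(A)** $\sigma(t)=\min(t_+,R)$ with $0<R\le\infty$, and $h\ge L+1$.
* **(B)** $q\ge\max\{2^T,\ 4(L+1)^2\kappa^4\}$.

For example, for ReLU with $T\le5$ and $L\le8$, both hold once $h\ge9$ and $q\ge324$.

**Theorem 2.** *Assume (A). Let $m,n$ be positive integers with $m\le\kappa^2$ and $(L+1)m2^n\le q$. For every graph and every $M$ there is $X\in[-b,b]^{N\times q}$ with*

$$\mathcal R(\mathcal F)\ge\mathcal R_A+cR_*\sum_{k=0}^La_k\Lambda_k(mn).$$

*If (B) also holds, then on every graph*

$$\mathcal R_A+c\,\Gamma\ \le\ \sup_{X\in[-b,b]^{N\times q}}\mathcal R(\mathcal F)\ \le\ \mathcal R_A+\frac{6}{\tau}\,\Gamma . \tag{6}$$

Now let $\ell(t,y)$ be a loss that is 1-Lipschitz in $t$, and write $\mathcal L_J(f)=|J|^{-1}\sum_{i\in J}\ell(f_i,y_i)$. A *learner* knows the graph and $X$, and maps $(S,y_S)$ to a vector $\hat f$. It is *proper* if always $\hat f\in\mathcal F$. Its excess test error is

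$$\mathcal E(\hat f)=\sup_y\ \mathbb E_S\Big[\mathcal L_{S^c}(\hat f)-\min_{f\in\mathcal F}\mathcal L_{S^c}(f)\Big].$$

**Theorem 3.** *The following hold for every graph and every label rate $\tau\le1/2$.*

*(i) For every activation, feature matrix and 1-Lipschitz loss, some proper learner has*

$$\mathcal E(\hat f)\le C\,\Gamma+Ca_A\sqrt{\frac{\log(2N)}{NM}} .$$

*(ii) Assume (A) and (B), and let $\ell(t,y)=-yt$ with $y\in\{\pm1\}$. There is $X\in[-b,b]^{N\times q}$ for which every proper learner has*

$$\mathcal E(\hat f)\ge \frac{c\,\Gamma}{\sqrt{L+1}}.$$

*On vertex-transitive graphs the factor $\sqrt{L+1}$ can be omitted.*

*(iii) In the setting of (ii), there is $X$ for which every learner, proper or not, has $\mathcal E(\hat f)\ge c\tau(\Gamma+\mathcal R_A)$.*

Theorem 1 implies (3) on every instance, because $\sum_j|\lambda_j|^k\ge1$. Its third option alone replaces $2^T\sum_j|\lambda_j|^k$ by $\sqrt T$ and removes the middle term of (3).

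When $\tau$ is bounded below, (6) determines the worst-case complexity on each graph up to constants. The constants do not depend on the graph, the polynomial, the weight bounds or the clipping level. Minimizing the training error gives $\mathcal E\le32\mathcal R(\mathcal F)$ by Lemma 4 below. Hence, by Theorem 3(iii), $\Gamma+\mathcal R_A$ is then also the order of the minimax excess test error over all learners.

The bounds also quantify the cost of residual layers. Take $\theta_k=\binom Lk\gamma^k$ with $\gamma\ge 0$. Proposition 1 gives $\Lambda_k(r)\le(1+\sqrt r\,|\lambda_2|^k)/\sqrt M$, and therefore

$$\Gamma\le\frac{\mu B^{(T+1)}R_*}{\sqrt M}\Big[\big(1+\gamma B^{(T)}\big)^L+\sqrt r\,\big(1+\gamma B^{(T)}|\lambda_2|\big)^L\Big].$$

Thus the full gain of the residual layers is paid in one direction only. The capacity of the MLP is multiplied by the gain at the second eigenvalue.

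## 5 Related Methods

The closest results are those of Wimalawarne and Suzuki (2021, 2022), which use the whole spectrum. Oono and Suzuki (2020) bound the transductive Rademacher complexity of models that propagate the features before applying an MLP. In (1) the order is reversed, so the MLP is tested against the correlated vector $\tilde A^k\epsilon$. The bound of Esser et al. (2021) involves powers of the largest row sum of the propagation matrix, which for $\tilde A$ can be of order $\sqrt N$. Lv (2021) gives upper and lower bounds for graph convolution networks with one hidden layer, using the degrees and the largest eigenvalue of the filter. Tang and Liu (2023) analyse models trained by stochastic gradient descent.

Martirosyan et al. (2026) treat polynomial filters under operator norm constraints. For features of order one, their bound decays with $N$ for linear networks but not for nonlinear ones. These results concern different hypothesis classes from ours. We are not aware of an earlier two-sided characterization for nonlinear models of the form (1) that holds on each graph.

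Several ingredients of our proofs are known. Lemma 2 is the peeling argument of Golowich et al. (2018) with weights on the nodes, and the replacement of $2^T$ by $\sqrt T$ is theirs. The reweighting in Lemma 3 follows the pattern of the Grothendieck–Pietsch factorization (Pisier, 2012). Comparisons like Lemma 4 appear in Tolstikhin et al. (2015).

Lemma 5 borrows three ideas. Its block features come from sparse superposition codes (Joseph and Barron, 2012). Its integration by parts is the one behind the van Trees inequality (Gill and Levit, 1995). Its use of optimality to absorb a truncation error comes from proofs of Grothendieck's inequality (Rietz, 1974; Alon and Naor, 2006). Finally, the learner in Theorem 3(i) combines robust mean estimates along a generic chain, an idea of Bartl and Mendelson (2025). Our contribution is the program (5) and the proof that it bounds both the complexity and the test error from both sides.

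## 6 Examples

**The spectrum does not determine the complexity.** Suppose that $r$ divides $N$ and $r\le\min(M,\sqrt N)$. Let $G_1$ consist of $r$ disjoint cliques of equal size. Let $G_2$ consist of $r-1$ isolated nodes and one clique of size $N'=N-r+1$. In both graphs $\tilde A$ is an orthogonal projection of rank $r$, so the spectra coincide.

Fix $k\ge1$. On $G_1$, Proposition 1 gives $\Lambda_k(r)=\sqrt{r/M}$. On $G_2$, an isolated node contributes at most $1$ to the sum in (5), and a clique node at most $(\tau N')^{-1/2}$. Hence $\Lambda_k(r)\le r/N+M^{-1/2}\le2/\sqrt M$.

Now take a balanced split, $\mu=1$ and $\theta_0=0$, and assume (A) and (B). By (6), the two worst-case complexities differ by a factor of at least $c\sqrt r$. So no bound that depends on the graph only through its eigenvalues is sharp on all graphs.

**With few labels, the Rademacher complexity can be too large.** Let every row of $A+I$ have $d$ ones, and let $M\le N/(4d)$. Take $T=L=\mu=1$, $a_0=0$, $a_1=1$ and $X=bI$. Assume (A) with $R<\infty$ and $B^{(0)}b\ge NR$.

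Then $\mathcal F$ contains $\pm\tilde Ag$ for every $g\in\{0,R\}^N$. Considering the event that exactly one $\epsilon_j$ in the closed neighbourhood of $i$ is nonzero gives $\mathbb E|(\tilde A\epsilon)_i|\ge2p_0(1-2p_0)^{d-1}\ge p_0$. Consequently

$$\mathcal R(\mathcal F)\ge\frac{QR}2\,\mathbb E\|\tilde A\epsilon\|_1\ge\frac R2 .$$

In contrast, Theorem 3(i) and Proposition 1 give a learner with $\mathcal E\le CR(M^{-1/2}+|\lambda_2|)$. This tends to zero along expanders with $|\lambda_2|\to0$ and $M\to\infty$. In particular, the factor $1/\tau$ in Theorem 1 cannot be replaced by a constant.

## 7 Conclusions and Future Research

One semidefinite program describes the dependence of graph polynomial convolution models on the graph. Under (A) and (B), it determines their worst-case Rademacher complexity for balanced splits. At every label rate it determines the minimax excess error of proper learners, up to a factor $\sqrt{L+1}$ and the LINK term.

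We have not determined the Rademacher complexity itself as $\tau\to0$, where the two sides of (6) separate. It is also open whether Theorem 3(ii) holds for improper learners, or without $\sqrt{L+1}$ on all graphs.

## 8 Societal Impacts and Limitations

This work is theoretical and uses no data. The lower bounds hold on every graph, but for worst-case features and labels, so a particular dataset may be easier. They require ReLU or clipped ReLU and sufficiently many features. We treat scalar scores and undirected graphs, and we do not claim that the learner of Theorem 3(i) is efficient.

## Appendix A: Proof of Theoretical Results

Write $\mathrm{gw}(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle\eta,v\rangle$, where $\eta\sim\mathcal N(0,I_N)$. We use the following standard results. For (F2) and (F3), see Boucheron et al. (2013).

**(F1) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12 and (4.20)). Let the $\xi_i$ be independent and symmetric, let the $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$, and let $F$ be convex and increasing. Then
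$$\mathbb EF\Big(\sup_{v\in\mathcal V}\sum_i\xi_i\phi_i(v_i)\Big)\le\mathbb EF\Big(\sup_{v\in\mathcal V}\langle\xi,v\rangle\Big),\qquad \mathbb E\sup_{v\in\mathcal V}\Big|\sum_i\xi_i\phi_i(v_i)\Big|\le2\,\mathbb E\sup_{v\in\mathcal V}|\langle\xi,v\rangle|.$$
This reduces to the case of random signs by conditioning on the $|\xi_i|$.

**(F2) Gaussian comparison.** If $\|Pv\|_2\le\|P'v\|_2$ for all $v\in\mathbb R^N$, then $\mathrm{gw}(P\mathcal V)\le\mathrm{gw}(P'\mathcal V)$, by the Sudakov–Fernique inequality. If $J$ is the support of $\epsilon$, then Jensen's inequality gives $\mathbb E\sup_{v\in\mathcal V}\langle\epsilon,v\rangle\le\sqrt{\pi/2}\;\mathbb E\,\mathrm{gw}(D_J\mathcal V)$.

**(F3) Gaussian concentration and Poincaré inequality.** If $F$ is $s$-Lipschitz, then $\mathbb Ee^{t(F(\eta)-\mathbb EF(\eta))}\le e^{t^2s^2/2}$. If $Z\sim\mathcal N(0,\Sigma)$ and $F$ is smooth and Lipschitz, then $\operatorname{Var}F(Z)\le\mathbb E\langle\nabla F(Z),\Sigma\nabla F(Z)\rangle$.

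**(F4) Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). Let $\mathcal V$ be finite with $0\in\mathcal V$. There are sets $\mathcal V_j\subseteq\mathcal V$ with $\mathcal V_0=\{0\}$ and $|\mathcal V_j|\le2^{2^j}$, and maps $\Pi_j:\mathcal V\to\mathcal V_j$ equal to the identity for large $j$, such that for all $v\in\mathcal V$,
$$\sum_{j\ge1}2^{j/2}\|\Pi_jv-\Pi_{j-1}v\|_2\le C\,\mathrm{gw}(\mathcal V).$$

**(F5) Bernstein's inequality without replacement** (via Hoeffding, 1963, Theorem 4). Suppose $|z_i|\le t$ and $N^{-1}\sum_iz_i^2\le s^2$. With probability at least $1-2e^{-x}$, the averages of $z$ over $S$ and over all nodes differ by at most $s\sqrt{2x/M}+4tx/(3M)$.

### A.1 Proof of Proposition 1

Let $n=\min(\rho,M)$ and $\Sigma\in\mathcal K_\rho$. Since $\operatorname{tr}\Sigma\le N$, we have $0\preceq\tau\Sigma\preceq I$ and $\operatorname{tr}(\tau\Sigma)\le n$. Applying Cauchy–Schwarz and computing the trace in an eigenbasis of $\tilde A$ gives

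$$\Phi_k(\Sigma)^2\le\frac1N\operatorname{tr}(\tilde A^{2k}\Sigma)\le\frac1M\sum_{j\le n}\lambda_j^{2k}.$$

Define $\psi(\lambda)=1$ for $|\lambda|>|\lambda_n|$ and $\psi(\lambda)=0$ for $|\lambda|<|\lambda_n|$. For $|\lambda|=|\lambda_n|$, give $\psi$ the constant value in $(0,1]$ that makes $\operatorname{tr}\psi(\tilde A)=n$. Put $\Sigma=\psi(\tilde A)/\tau$.

On a vertex-transitive graph every function of $\tilde A$ has constant diagonal. Hence $\Sigma_{ii}=n/M\le1$, so $\Sigma\in\mathcal K_\rho$. For the same reason, $(\tilde A^k\Sigma\tilde A^k)_{ii}=M^{-1}\sum_{j\le n}\lambda_j^{2k}$ for all $i$ and $k$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal G$ be the absolutely convex hull of all columns of $X_T$, over all admissible weights. Since $\max|X_{l+1}|\le\min(R,B^{(l)}\max|X_l|)$, we have $\mathcal G\subseteq[-R_*,R_*]^N$. Also define

$$\mathcal G^\circ=\big\{\pm\min\big((Xw)_+,R'\big):\|w\|_1\le B\big\},\qquad\mathcal B=\{u\in\mathbb R^N:\|u\|_1\le a_A\}.$$

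Note that $\mathcal R(\tilde A\mathcal B)=\mathcal R_A$, and that $\mathcal R$ and $\mathrm{gw}$ are additive over Minkowski sums.

**Lemma 1.** *We have $\mathcal F\subseteq\sum_ka_k\tilde A^k\mathcal G+\tilde A\mathcal B$. Under (A), also $\mathcal F\supseteq\sum_ka_k\tilde A^k\mathcal G^\circ+\tilde A\mathcal B$.*

*Proof.* The first inclusion follows from $\|W_T^kW_{T+1}\|_1\le(B^{(T)})^kB^{(T+1)}$ and $\|W_AW_{T+1}\|_1\le B^{(A)}B^{(T+1)}$.

For the second, take vectors $w_0,\dots,w_L$ of $\ell_1$ norm at most $B$ and signs $s_0,\dots,s_L$. Number the hidden units from $0$. Let column $k$ of $W_0$ be $B^{(0)}w_k/B$, and let $W_l=B^{(l)}I$ for $0<l<T$. Then column $k$ of $X_T$ is $\min((Xw_k)_+,R')$.

Put $W_{T+1}=s_0B^{(T+1)}e_0$ and $W_Te_k=s_ks_{k+1}B^{(T)}e_{k+1}$ for $k<L$, with the other columns zero. Then $W_T^kW_{T+1}=s_kB^{(T+1)}(B^{(T)})^ke_k$ for $k\le L$. So order $k$ reads unit $k$, with an arbitrary sign. Finally, column $0$ of $W_A$ is free, so $(1-\mu)W_AW_{T+1}$ ranges over $\mathcal B$. ∎

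**Lemma 2.** *For every $\nu\in[0,\infty)^N$,*

$$\mathrm{gw}(D_\nu^{1/2}\mathcal G)\le\min\Big\{R_*\sqrt{r\|\nu\|_1},\ \ 2.2\sqrt T\,B\,\|D_\nu^{1/2}X\|_F\Big\}.$$

*Proof.* Let $\xi=D_\nu^{1/2}\eta$. Let $\Theta_l$ be the supremum of $|\langle\xi,g\rangle|$ over all possible columns $g$ of $X_l$, so that the width in question is $\mathbb E\Theta_T$. For $t>0$, symmetry and (F1) give

$$\mathbb Ee^{t\Theta_{l+1}}\le2\,\mathbb Ee^{t\sup\langle\xi,\sigma(X_lw)\rangle}\le2\,\mathbb Ee^{t\sup\langle\xi,X_lw\rangle}\le2\,\mathbb Ee^{tB^{(l)}\Theta_l}.$$

The suprema run over all admissible $X_l$ and all $\|w\|_1\le B^{(l)}$. By iteration and Jensen's inequality,

$$e^{t\mathbb E\Theta_T}\le2^T\,\mathbb Ee^{tB\|X^\top\xi\|_\infty}.$$

The last expectation is at most $2q\exp(t^2B^2b^2\|\nu\|_1/2)$. Optimizing $t$ gives the first bound.

Next let $s=\|D_\nu^{1/2}X\|_F$. The function $\|X^\top\xi\|_2$ of $\eta$ is $s$-Lipschitz with mean at most $s$. By (F3), the same expectation is at most $\exp(tBs+t^2B^2s^2/2)$. Hence $\mathbb E\Theta_T\le(1+\sqrt{2T\log2})Bs\le2.2\sqrt T\,Bs$. ∎

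The next lemma turns a dual solution of (5) into a decomposition of the convolution.

**Lemma 3.** *For each $k$ we can write $\tilde A^k=P_k'+P_k''$ with*

$$\tau^{-1/2}\,\mathrm{gw}(P_k'\mathcal G)+\sup_{g\in\mathcal G}\|P_k''g\|_1\le2NR_*\Lambda_k(r).$$

*Proof.* For a probability vector $\nu$ with positive entries, let $H_\nu=\tilde A^kD_\nu^{-1/2}$. By Cauchy–Schwarz,

$$(N\Phi_k(\Sigma))^2=\inf_\nu\sum_i\frac{(\tilde A^k\Sigma\tilde A^k)_{ii}}{\nu_i}=\inf_\nu\operatorname{tr}(\Sigma H_\nu H_\nu^\top).$$

The expression is continuous, convex in $\nu$ and linear in $\Sigma$, and $\mathcal K_r$ is compact and convex. Sion's minimax theorem therefore lets us exchange $\max_\Sigma$ and $\inf_\nu$. Since $\Lambda_k(r)>0$, we can fix $\nu$ such that $H=H_\nu$ satisfies

$$\max_{\Sigma\in\mathcal K_r}\operatorname{tr}(\Sigma HH^\top)\le\tfrac43(N\Lambda_k(r))^2 .$$

A small multiple of $I$ is strictly feasible, so this semidefinite program has no duality gap and its dual is attained. Thus there are $\Xi\succeq0$, $t\ge0$ and a diagonal $\Delta\succeq0$ with

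$$HH^\top\preceq\Xi+tI+\Delta,\qquad\frac{\operatorname{tr}\Xi}\tau+\frac{rt}\tau+\operatorname{tr}\Delta\le\tfrac43(N\Lambda_k(r))^2. \tag{7}$$

Put $K=[\,\Xi^{1/2},\ \sqrt t\,I,\ \Delta^{1/2}]$. From $HH^\top\preceq KK^\top$ we get $H=KO$, where $O=K^\dagger H$ has operator norm at most 1. Splitting $O$ into three blocks gives

$$H=\Xi^{1/2}O_1+\sqrt t\,O_2+\Delta^{1/2}O_3,\qquad\|O_j\|\le1.$$

Define $P_k'=(\Xi^{1/2}O_1+\sqrt t\,O_2)D_\nu^{1/2}$ and $P_k''=\Delta^{1/2}O_3D_\nu^{1/2}$. Every $g\in\mathcal G$ has $\|D_\nu^{1/2}g\|_2\le R_*$. Cauchy–Schwarz then gives

$$\mathrm{gw}(\Xi^{1/2}O_1D_\nu^{1/2}\mathcal G)\le R_*\sqrt{\operatorname{tr}\Xi},\qquad\|P_k''g\|_1\le R_*\sqrt{\operatorname{tr}\Delta}.$$

By (F2) and Lemma 2, $\mathrm{gw}(\sqrt t\,O_2D_\nu^{1/2}\mathcal G)\le R_*\sqrt{rt}$. Add the three bounds, and use $\sqrt x+\sqrt y+\sqrt z\le\sqrt{3(x+y+z)}$ together with (7). ∎

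*Proof of Theorem 1.* By Lemma 1 it suffices to bound each $\mathcal R(\tilde A^k\mathcal G)$.

Since $\sqrt{\pi/2}\le\tau^{-1/2}$ and $|\epsilon_i|\le1$, (F2) and Lemma 3 give

$$\mathcal R(\tilde A^k\mathcal G)\le Q\Big(\sqrt{\pi/2}\;\mathrm{gw}(P_k'\mathcal G)+\sup_g\|P_k''g\|_1\Big)\le\frac{4R_*\Lambda_k(r)}\tau .$$

Using only the range of $\mathcal G$, we also have

$$\mathcal R(\tilde A^k\mathcal G)\le QR_*\,\mathbb E\|\tilde A^k\epsilon\|_1\le QR_*\Big(2p_0N\sum_j\lambda_j^{2k}\Big)^{1/2}\le2R_*\Big(\frac1M\sum_j\lambda_j^{2k}\Big)^{1/2}.$$

For the remaining two options we use the Schur test. Let $P=\tilde A^k$ and $u_i=\hat D_{ii}^{1/2}$. Then $P$ is symmetric, has nonnegative entries, and satisfies $Pu=u$. Cauchy–Schwarz gives $(Pv)_i^2\le u_i\sum_jP_{ij}v_j^2/u_j$. With $J$ the support of $\epsilon$, it follows that for all $v$,

$$\|D_JPv\|_2\le\|D_\nu^{1/2}v\|_2,\qquad\text{where }\nu_j=\sum_{i\in J}\frac{u_iP_{ij}}{u_j}\ \text{ and }\ \mathbb E\nu_j=2p_0.$$

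By (F2), Lemma 2 and Jensen's inequality,

$$\mathcal R(P\mathcal G)\le Q\sqrt{\pi p_0}\,\min\big\{R_*\sqrt{rN},\ 2.2\sqrt T\,B\|X\|_F\big\}.$$

Here $Q\sqrt{\pi p_0}\le\sqrt{2\pi/(NM)}$ and $2.2\sqrt{2\pi}<6$.

Finally, the rows of $\tilde A$ have norm at most 1, so the sub-Gaussian maximal inequality gives $\mathbb E\|\tilde A\epsilon\|_\infty\le\sqrt{2\log(2N)}$. Also $\mathbb E\|\tilde A\epsilon\|_\infty\le\mathbb E\|\tilde A\epsilon\|_2\le(2p_0\sum_j\lambda_j^2)^{1/2}$. These give the bounds on $\mathcal R_A$. ∎

### A.3 Proof of Theorem 2

We first relate the complexity to the test error. We then construct an instance on which the test error is large.

**Lemma 4.** *Let $\mathcal V=-\mathcal V$ be compact, and measure excess test error relative to $\mathcal V$. For a 1-Lipschitz loss, a minimizer of the training error over $\mathcal V$ has $\mathcal E\le32\mathcal R(\mathcal V)$. For the loss $-yt$ with $y\in\{\pm1\}$, every learner has $\mathcal E\ge p_0\mathcal R(\mathcal V)$.*

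*Proof.* We claim that for every seminorm,

$$\mathbb E\|\mathbf 1_S-\tau\mathbf 1\|\le8\,\mathbb E\|\epsilon\|. \tag{8}$$

Let $z_i=\mathbf 1\{\epsilon_i=1\}$. Then $\mathbb E[\epsilon\mid z]=(z-p_0\mathbf 1)/(1-p_0)$, so $\mathbb E\|z-p_0\mathbf 1\|\le\mathbb E\|\epsilon\|$.

Let $S$ index the $M$ largest entries of $z$, with ties broken uniformly at random. Then $S$ is uniform. By exchangeability and centering, $\mathbb E[z-p_0\mathbf 1\mid S]=\alpha(\mathbf 1_S-\tau\mathbf 1)$ for a constant $\alpha$.

To estimate $\alpha$, put $K=\sum_iz_i$ and $\bar K=\mathbb EK=M(1-\tau)$. Summing the coordinates in $S$ gives $\alpha\bar K=\mathbb E\min(K,M)-\tau\bar K$. We have $\min(K,M)\ge K-K^2/(4M)$ and $\mathbb EK^2\le\bar K(\bar K+1)\le\bar KM(2-\tau)$. Hence $\alpha\ge\frac12-\frac{3\tau}4\ge\frac18$, and Jensen's inequality proves (8).

Let $\phi(f)_i=\ell(f_i,y_i)-\ell(0,y_i)$. The test average of $\phi(f)$ minus its training average equals $-Q\langle\mathbf 1_S-\tau\mathbf 1,\phi(f)\rangle$. So the excess test error of a training error minimizer is at most $2Q\sup_f|\langle\mathbf 1_S-\tau\mathbf 1,\phi(f)\rangle|$. Now (8) and (F1) give the first assertion.

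For the second, draw $y$ uniformly from $\{\pm1\}^N$. Every learner has expected test error 0. By Jensen's inequality, its expected excess test error is

$$\frac1U\,\mathbb E\sup_f\langle D_{S^c}y,f\rangle\ge\frac1N\,\mathbb E\sup_f\langle y,f\rangle\ge\frac1N\,\mathbb E\sup_f\langle\epsilon,f\rangle=p_0\mathcal R(\mathcal V).\qquad∎$$

**Lemma 5.** *Let $m\le\kappa^2$ and $n$ be positive integers. Let $\mathcal I\subseteq\{0,\dots,L\}$, let $\alpha_k\ge0$ for $k\in\mathcal I$, and put*

$$\Psi=\max_{\Sigma\in\mathcal K_{mn}}\sum_{k\in\mathcal I}\alpha_k\Phi_k(\Sigma).$$

*There are random features $X\in\{\pm b\}^{N\times|\mathcal I|m2^n}$, labels $y\in\{\pm1\}^N$ and vectors $g_k\in\mathcal G^\circ(X)$, jointly independent of $S$, with the following property. For all functions $\hat g_k$ of $(X,S,y_S)$ with values in $[-R_*,R_*]^N$,*

$$\frac1U\,\mathbb E\Big\langle D_{S^c}y,\ \sum_{k\in\mathcal I}\alpha_k\tilde A^k(g_k-\hat g_k)\Big\rangle\ge10^{-4}R_*\Psi .$$

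*Proof.* Write $\rho=mn$ and $\mathcal K=\mathcal K_\rho$, and let $\Sigma$ attain $\Psi$. We begin with two observations.

First, $\mathcal K$ contains every positive semidefinite matrix that lies below one of its members in the order $\preceq$. It is also closed under entrywise multiplication by any $\Upsilon\succeq0$ with diagonal at most 1. Indeed, for $\Sigma'\in\mathcal K$ the Schur product theorem gives $0\preceq\Sigma'\circ\Upsilon\preceq(I/\tau)\circ\Upsilon\preceq I/\tau$, and the diagonal does not increase.

Second, suppose that a random vector $\zeta$ has $\mathbb E\zeta\zeta^\top\in t^2\mathcal K$. Let $u_k\in[-R_*,R_*]^N$ be random vectors with arbitrary dependence on $\zeta$. By the definition of $\Psi$,

$$\Big|\mathbb E\Big\langle\zeta,\sum_k\alpha_k\tilde A^ku_k\Big\rangle\Big|\le R_*\sum_k\alpha_k\sum_i\big(\mathbb E(\tilde A^k\zeta)_i^2\big)^{1/2}\le t\,NR_*\Psi . \tag{9}$$

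*Step 1: the instance.* Let $V\in\mathbb R^{N\times\rho}$ have independent columns with law $\mathcal N(0,\Sigma/\rho)$. Let $\omega\sim\mathcal N(0,I_\rho)$ be independent of $V$. Put $Z=V\omega$ and $\delta=1/200$. Given $(V,\omega)$, draw the labels independently with means $\tanh(\delta Z_i)$.

Split $V=[V_1,\dots,V_m]$ and $\omega=(\omega_1,\dots,\omega_m)$ into blocks of size $n$. For each $k\in\mathcal I$, $j\le m$ and $s\in\{\pm1\}^n$, give $X$ the column

$$b\,\operatorname{sign}(\tilde A^kV_js),\qquad\text{with }\operatorname{sign}0=1.$$

Put $s_j=\operatorname{sign}\omega_j$ and

$$Y_k=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{sign}(\tilde A^kV_js_j),\qquad g_k=\min\big((R_*Y_k)_+,R'\big).$$

Then $R_*Y_k=Xw$ with $\|w\|_1=R_*\sqrt m/b\le B$, so $g_k\in\mathcal G^\circ(X)$.

Write $f=\sum_k\alpha_k\tilde A^kg_k$, $\hat f=\sum_k\alpha_k\tilde A^k\hat g_k$ and $\varphi(x)=\tanh(\delta x)-\delta x$. Both $f$ and $\hat f$ are determined by $(V,\omega,S,y_S)$. Averaging over the test labels gives

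$$\mathbb E\langle D_{S^c}y,f-\hat f\rangle=\delta\,\mathbb E\langle D_{S^c}Z,f\rangle-\delta\,\mathbb E\langle D_{S^c}Z,\hat f\rangle+\mathbb E\langle D_{S^c}\varphi(Z),f-\hat f\rangle. \tag{10}$$

*Step 2: the first term.* Fix $k$ and $i$, and let $v=(\tilde A^k\Sigma\tilde A^k)_{ii}^{1/2}$. If $v=0$, then $(\tilde A^kZ)_i=0$ almost surely, so assume $v>0$.

Row $i$ of $\tilde A^kV$ has law $\mathcal N(0,v^2I/\rho)$. Hence the variables $\beta_j=(\tilde A^kV_js_j)_i$ are independent with law $\mathcal N(0,v^2/m)$. In particular, $Y=(Y_k)_i$ is a normalized sum of $m$ independent signs.

Use first $\mathbb E[\omega_j\mid V,s_1,\dots,s_m]=\sqrt{2/\pi}\,s_j$, and then $\mathbb E[\beta_j\mid\operatorname{sign}\beta]=\sqrt{2/\pi}\,vm^{-1/2}\operatorname{sign}\beta_j$. This gives

$$\mathbb E\big[(\tilde A^kZ)_i(g_k)_i\big]=\sqrt{\tfrac2\pi}\;\mathbb E\Big[(g_k)_i\sum_j\beta_j\Big]=\tfrac2\pi\,v\,\mathbb E\big[Y(g_k)_i\big].$$

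Since $R'\ge R_*$ and $Y$ is symmetric,

$$\mathbb E\big[Y(g_k)_i\big]\ge\tfrac12R_*\,\mathbb E\min(Y^2,|Y|)\ge\tfrac12R_*\big(\mathbb E|Y|-\tfrac14\big).$$

From $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$. Thus $\mathbb E[(\tilde A^kZ)_i(g_k)_i]\ge R_*v/10$. Because $S$ is independent of $(Z,f)$ and $U\ge N/2$,

$$\mathbb E\langle D_{S^c}Z,f\rangle=\frac UN\,\mathbb E\langle Z,f\rangle\ge\frac1{20}NR_*\Psi. \tag{11}$$

*Step 3: the second term.* Fix $V$ and $S$. The likelihood of the training labels is

$$p_\omega(y_S)=\prod_{i\in S}\frac{e^{\delta y_iZ_i}}{2\cosh(\delta Z_i)}.$$

Its score is $\nabla_\omega\log p_\omega=\delta V^\top D_S\xi$, where $\xi=y-\tanh(\delta Z)$. For any function $F$ of $y_S$, Gaussian integration by parts gives

$$\mathbb E[\omega F]=\sum_{y_S}F(y_S)\,\mathbb E[\nabla_\omega p_\omega(y_S)]=\delta\,\mathbb E[F\,V^\top D_S\xi].$$

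Given $V$ and $S$, the vector $\hat f$ is a function of $y_S$. With $\Omega=VV^\top$ we obtain

$$\mathbb E\langle D_{S^c}Z,\hat f\rangle=\delta\,\mathbb E\langle\zeta,\hat f\rangle,\qquad\zeta=D_{S^c}\Omega D_S\xi .$$

We show that $\mathbb E\zeta\zeta^\top\in12\mathcal K$. Given $(V,\omega,S)$, the $\xi_i$ are independent and centered with variance at most 1. So $\mathbb E\zeta\zeta^\top\preceq\mathbb E[D_{S^c}\Omega D_S\Omega D_{S^c}]$. The Gaussian fourth moment formula and $\Sigma\in\mathcal K$ give

$$\mathbb E\Omega^2=\Big(1+\frac1\rho\Big)\Sigma^2+\frac{\operatorname{tr}\Sigma}\rho\,\Sigma\preceq\frac3\tau\Sigma. \tag{12}$$

Hence $\mathbb E\zeta_i^2\le\mathbb E(\Omega D_S\Omega)_{ii}=\tau(\mathbb E\Omega^2)_{ii}\le3\Sigma_{ii}$. This verifies the diagonal and trace constraints.

For the operator constraint, let $J$ be a uniform subset of fixed size of a finite index set. Let $\pi_1\ge\pi_2$ be its inclusion probabilities for single indices and for pairs. For real numbers $z_j$,

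$$\mathbb E\Big(\sum_{j\in J}z_j\Big)^2=\pi_2\Big(\sum_jz_j\Big)^2+(\pi_1-\pi_2)\sum_jz_j^2\le\Big(\sum_jz_j\Big)^2+\sum_jz_j^2.$$

Given $i\in S$, the set $S^c$ is such a subset of the nodes other than $i$. Take $z_j=\Omega_{ij}x_j$ and use $(\sum_{j\ne i}z_j)^2\le2(\Omega x)_i^2+2z_i^2$. For a unit vector $x$, this and (12) give

$$\mathbb E\langle x,\zeta\rangle^2\le\mathbb E\|D_S\Omega D_{S^c}x\|_2^2\le2\tau\,\mathbb E\Big[x^\top\Omega^2x+\sum_j(\Omega^2)_{jj}x_j^2\Big]\le6\Big(\frac1\tau+1\Big)\le\frac{12}\tau .$$

So $\mathbb E\zeta\zeta^\top\in12\mathcal K$, and (9) yields

$$|\mathbb E\langle D_{S^c}Z,\hat f\rangle|\le\sqrt{12}\,\delta\,NR_*\Psi. \tag{13}$$

*Step 4: the third term.* Given $\omega$, we have $Z\sim\mathcal N(0,\chi\Sigma)$ with $\chi=\|\omega\|_2^2/\rho$. The function $\varphi$ is odd, so $\varphi(Z)$ is conditionally centered. Applying the Poincaré inequality to $\langle x,\varphi(Z)\rangle$ for each $x$ gives

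$$\mathbb E\varphi(Z)\varphi(Z)^\top\preceq\Sigma\circ\Upsilon,\qquad\Upsilon=\mathbb E\big[\chi\,\varphi'(Z)\varphi'(Z)^\top\big]\succeq0.$$

Since $|\varphi'(x)|=\delta\tanh^2(\delta x)\le\delta^3x^2$ and $\Sigma_{ii}\le1$, we have $\Upsilon_{ii}\le3\delta^6\,\mathbb E\chi^3\le45\delta^6$.

Masking by $D_{S^c}$ multiplies the second moment matrix entrywise by $\mathbb E\mathbf 1_{S^c}\mathbf 1_{S^c}^\top$. By the first observation, the second moment matrix of $D_{S^c}\varphi(Z)$ therefore lies in $45\delta^6\mathcal K$. Applying (9) to $f$ and to $\hat f$ gives

$$|\mathbb E\langle D_{S^c}\varphi(Z),f-\hat f\rangle|\le2\sqrt{45}\,\delta^3NR_*\Psi. \tag{14}$$

By (11), (13) and (14), the quantity (10) is at least

$$\Big(\frac\delta{20}-\sqrt{12}\,\delta^2-2\sqrt{45}\,\delta^3\Big)NR_*\Psi\ge10^{-4}NR_*\Psi.$$

Dividing by $U\le N$ completes the proof. ∎

*Proof of Theorem 2.* Fix $k$ and apply Lemma 5 with $\mathcal I=\{k\}$ and $\alpha_k=1$. Choose $\hat g_k$ to minimize the training error of $\tilde A^kg$, for the loss $-yt$, over $g\in\mathcal G^\circ(X)\subseteq[-R_*,R_*]^N$. Comparing Lemma 5 with Lemma 4 gives

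$$32\,\mathbb E_X\mathcal R\big(\tilde A^k\mathcal G^\circ(X)\big)\ge10^{-4}R_*\Lambda_k(mn).$$

So some fixed matrix $X^{(k)}$ with $m2^n$ columns satisfies this inequality without the expectation.

Let $X$ consist of $X^{(0)},\dots,X^{(L)}$, padded with zero columns. Then $\mathcal G^\circ(X)\supseteq\mathcal G^\circ(X^{(k)})$ for every $k$. Lemma 1 and the additivity of $\mathcal R$ give the first assertion.

Under (B), take $m=\lfloor\kappa^2\rfloor$ and $n=\lceil\frac12\log_2q\rceil$. Then $(L+1)m2^n\le2(L+1)\kappa^2\sqrt q\le q$ and $mn\ge\frac14\kappa^2\log_2q$. Since $T\le\log_2q$ and $q\ge4$, we have $r\le4\kappa^2\log_2q\le16mn$. Therefore $\mathcal K_r\subseteq16\mathcal K_{mn}$, which gives

$$\Lambda_k(r)\le4\Lambda_k(mn). \tag{15}$$

This proves the lower bound in (6). The upper bound follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

*Part (i).* Let $\mathcal L$ denote the average loss over all nodes, and let $\mathcal V$ be a finite set containing $0$. We first construct estimates $\hat{\mathcal L}(v)$ from $(S,y_S)$ such that, for every $y$,

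$$\mathbb E\,\mathrm{err}\le\frac{C\,\mathrm{gw}(\mathcal V)}{\sqrt{NM}},\qquad\mathrm{err}:=\max_{v\in\mathcal V}\big|\hat{\mathcal L}(v)-\mathcal L(v)+\mathcal L(0)\big|. \tag{16}$$

Take $\mathcal V_j$ and $\Pi_j$ from (F4). For $j\ge1$ and a pair $(v,v')\in\mathcal V_j\times\mathcal V_{j-1}$, put

$$z_i=\ell(v_i,y_i)-\ell(v_i',y_i),\qquad s=\frac{\|v-v'\|_2}{\sqrt N},\qquad t=s\sqrt{M/2^j}.$$

The learner knows $s$, and $N^{-1}\sum_iz_i^2\le s^2$. Estimate $\mathcal L(v)-\mathcal L(v')$ by the training average of the $z_i$ clipped to $[-t,t]$. If $s=0$ the estimate is exact.

Otherwise, clipping changes the average over all nodes by at most $s^2/t=s\sqrt{2^j/M}$. Apply (F5) with $x=u2^j$, where $u\ge3$. The total error is then at most $4us\sqrt{2^j/M}$, except with probability $2e^{-u2^j}$. There are at most $4^{2^j}$ pairs at level $j$. So all these bounds hold simultaneously, except with probability

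$$2\sum_{j\ge1}(4e^{-u})^{2^j}\le Ce^{-u}.$$

Define $\hat{\mathcal L}(v)$ as the sum of the estimates for the pairs $(\Pi_jv,\Pi_{j-1}v)$. On the good event, (F4) gives $\mathrm{err}\le Cu\,\mathrm{gw}(\mathcal V)/\sqrt{NM}$. Integrating over $u$ proves (16).

Now fix $\iota>0$ and a finite subset $\mathcal F_\iota\subseteq\mathcal F$ within $\ell_1$ distance $N\iota$ of every member of $\mathcal F$. By Lemmas 1 and 3, we can fix for each $f\in\mathcal F_\iota$ a decomposition $f=f'+f''$ with

$$f'\in\mathcal F':=\sum_ka_kP_k'\mathcal G+\tilde A\mathcal B,\qquad\|f''\|_1\le\Delta_0:=\sum_ka_k\sup_{g\in\mathcal G}\|P_k''g\|_1 .$$

Since $\mathrm{gw}(\tilde A\mathcal B)\le a_A\sqrt{2\log(2N)}$, Lemma 3 gives

$$\frac{\mathrm{gw}(\mathcal F')}{\sqrt{NM}}+\frac{\Delta_0}N\le2\Gamma+a_A\sqrt{\frac{2\log(2N)}{NM}}. \tag{17}$$

Apply (16) to $\mathcal V=\{f':f\in\mathcal F_\iota\}\cup\{0\}\subseteq\mathcal F'$. The learner returns a minimizer over $\mathcal F_\iota$ of

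$$\frac NU\hat{\mathcal L}(f')-\frac MU\mathcal L_S(f).$$

We have $\mathcal L_{S^c}=\frac NU\mathcal L-\frac MU\mathcal L_S$ and $N/U\le2$. So, up to a term that does not depend on $f$, this objective differs from $\mathcal L_{S^c}(f)$ by at most $2(\mathrm{err}+\Delta_0/N)$. The excess test error is therefore at most $4(\mathrm{err}+\Delta_0/N)+2\iota$.

Take $\iota$ equal to the right side of (17). If that side is zero, then $\mathcal F=\{0\}$ and there is nothing to prove. Now (16) and (17) give part (i).

*Part (ii).* Take $m,n$ as in (15). Apply Lemma 5 with $\mathcal I=\{0,\dots,L\}$ and $\alpha_k=a_k$, padding $X$ with zero columns.

By Lemma 1, the output of a proper learner has the form $\sum_ka_k\tilde A^k\hat g_k+\tilde A\hat u$ with $\hat g_k\in\mathcal G$ and $\hat u\in\mathcal B$. By the same lemma, $\sum_ka_k\tilde A^kg_k+\tilde A\hat u$ belongs to $\mathcal F$. Comparing these two vectors, Lemma 5 shows that the expected excess test error, averaged over $(X,y)$, is at least $10^{-4}R_*\Psi$.

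The learner may depend on $X$ arbitrarily, and $X$ takes finitely many values. Hence for some fixed $X$, every proper learner has $\mathcal E\ge10^{-4}R_*\Psi$.

Let $\Sigma_k$ attain $\Lambda_k(mn)$. The average $\bar\Sigma$ of $\Sigma_0,\dots,\Sigma_L$ lies in $\mathcal K_{mn}$ and satisfies $\bar\Sigma\succeq\Sigma_k/(L+1)$. Together with (15), this gives

$$R_*\Psi\ge \frac{R_*\sum_ka_k\Lambda_k(mn)}{\sqrt{L+1}}\ge\frac{\Gamma}{4\sqrt{L+1}}.$$

On a vertex-transitive graph, Proposition 1 supplies one maximizer for all $k$, so $R_*\Psi\ge\Gamma/4$.

*Part (iii).* Take the feature matrix that gives the lower bound in (6). Apply the second assertion of Lemma 4 to $\mathcal F$, and use $p_0=\tau(1-\tau)\ge\tau/2$. ∎
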